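# A Trace Law for Constant Irreversible Perturbations of Langevin Dynamics with Non-Gaussian Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

For a Gaussian target, a constant skew-symmetric perturbation can raise the spectral gap of Langevin dynamics from the smallest eigenvalue of the precision matrix to its mean eigenvalue. For non-Gaussian targets it has been proposed to use the Fisher information matrix $\mathcal F$ instead, but the rate $\mathrm{Tr}(\mathcal F)/d$ has been justified only near a Gaussian, with dimension-dependent constants. We prove a non-perturbative, dimension-free version. Suppose that the potential is smooth, that its Hessian lies between $a\mathcal F$ and $\kappa a\mathcal F$ for some $a>0$, and that $\mathrm{Tr}(\mathcal F)/\|\mathcal F\|\ge C\log(\kappa d)$. Our perturbation rotates random planes at widely separated frequencies. With high probability, once the separation is large enough, every observable $\varphi\in L^4$ has asymptotic variance at most $C\kappa^5\|\varphi\|_4^2\,d/\mathrm{Tr}(\mathcal F)$, whatever the condition number of $\mathcal F$. No constant perturbation improves this uniform bound by more than a power of $\kappa$. For real-analytic potentials, the spectral gap is also at least $c\kappa^{-5}\mathrm{Tr}(\mathcal F)/(d+\mathrm{cond}(\mathcal F))$. The results concern continuous time, and the required separation is not quantified.

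## 1 Introduction

Langevin samplers estimate expectations under a density $\pi\propto e^{-V}$ on $\mathbb R^d$ by time averages along a diffusion. On an anisotropic target, their efficiency is set by the flattest direction. An *irreversible perturbation* adds the drift $-J\nabla V$, with $J$ a constant skew-symmetric matrix. It preserves $\pi$, and it can neither lower the spectral gap nor raise the asymptotic variance (Hwang et al., 2005; Rey-Bellet and Spiliopoulos, 2015a). The basic quantitative question is how much it can gain.

For a Gaussian with precision $S$, the best spectral gap is $\mathrm{Tr}(S)/d$ (Hwang et al., 1993; Lelièvre et al., 2013). Zhu et al. (2026) proposed to design $J$ for general targets by substituting the Fisher information matrix $\mathcal F$ for $S$. Their stability theorem, which is the closest predecessor of our result, covers small perturbations of a Gaussian and has constants depending on $\mathcal F$, $J$ and $d$. Louis et al. (2026) suggest the same substitution for Stratonovich perturbations and leave its justification open.

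Away from Gaussians, the strong-drift limit is governed by the first integrals and $H^1$ eigenfunctions of the added flow (Constantin et al., 2008; Franke et al., 2010; Duncan et al., 2016; Sznitman and Widmayer, 2026). In two dimensions the first integrals are described by level curves (Rey-Bellet and Spiliopoulos, 2015b). For an anharmonic Hamiltonian in high dimension they are usually unknown. Specially constructed mixing flows avoid this difficulty (Christie et al., 2023; Feng et al., 2026), but they leave the class of constant perturbations.

This paper shows that the Fisher trace gives the right time scale for targets that need not be close to Gaussian. We assume that the Hessian is comparable to $\mathcal F$ and that $\mathcal F$ has at least logarithmic effective rank. The best worst-case asymptotic variance over $L^4$ observables is then $d/\mathrm{Tr}(\mathcal F)$, up to factors depending only on the comparability constant. For analytic potentials we obtain the same time scale for mixing from a warm start. We obtain it for the spectral gap when, in addition, $\mathrm{cond}(\mathcal F)=O(d)$. Our perturbations are large, so the results do not bound the number of steps of the unadjusted Langevin algorithm (ULA).

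The design has two ingredients. Separating the frequencies lets us identify all limiting first integrals, by iterating the classical action variable (Arnold, 1989). Choosing the planes at random gives each of the resulting oscillators a share of the trace. Some restriction on uniformity is unavoidable: in general, no single matrix serves all targets with the same Hessian bounds.

Section 2 reviews the setting. Section 3 gives the design and the main results, and Section 4 discusses open problems. Appendix A derives the action variables, and Appendix B contains the proofs.

## 2 Background on irreversible perturbations

For $d\ge2$ and $J^\top=-J$, consider
$$
\mathrm dX_t=-(I+J)\nabla V(X_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t,\qquad \mathcal L_J=\Delta-(I+J)\nabla V\cdot\nabla .
$$
Throughout, $V$ is smooth and
$$
S\preceq\nabla^2V(x)\preceq\kappa S\qquad\text{for all }x, \tag{1}
$$
where $S\succ0$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. The constant $\kappa$ measures the departure from a Gaussian. It places no restriction on $\mathrm{cond}(S)=\lambda_1/\lambda_d$. The letters $c,C$ denote positive universal constants, and $\|\cdot\|_p$ is the norm of $L^p(\pi)$.

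The *spectral gap* $\gamma(J)$ is the smallest real part of a nonzero eigenvalue of $-\mathcal L_J$. For a real observable with $\pi(\varphi)=0$, the *asymptotic variance* of the time average and its worst case are
$$
\sigma_J^2(\varphi)=2\int_0^\infty \pi(\varphi\, e^{t\mathcal L_J}\varphi)\,\mathrm dt,\qquad \tau(J)=\sup\{\sigma_J^2(\varphi):\pi(\varphi)=0,\ \|\varphi\|_4\le1\}.
$$

The Fisher information matrix is $\mathcal F=\mathbb E_\pi[\nabla V\nabla V^\top]=\mathbb E_\pi[\nabla^2V]$. Under (1) we have $S\preceq\mathcal F\preceq\kappa S$. When $\kappa=1$, the theorem of Lelièvre et al. (2013) reads $\max_J\gamma(J)=\mathrm{Tr}(\mathcal F)/d$.

## 3 Design of constant perturbations for non-Gaussian targets

### 3.1 Random planes with separated frequencies

> **Algorithm 1.**
>
> **Input:** $S\succ0$ and frequencies $\omega=(\omega_1,\dots,\omega_{\lfloor d/2\rfloor})$.
>
> 1. Draw an orthonormal basis $e_1,\dots,e_d$ from Haar measure.
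> 2. Set $K_j=e_{2j}e_{2j-1}^\top-e_{2j-1}e_{2j}^\top$.
>
> **Return:** $J_\omega=S^{-1/2}\big(\sum_j\omega_jK_j\big)S^{-1/2}$.

The basis is drawn once, so $J_\omega$ depends on neither position nor time. We study the regime $\omega_1\gg\omega_2\gg\cdots\gg1$ and write
$$
\limsup_\omega:=\limsup_{\omega_{\lfloor d/2\rfloor}\to\infty}\cdots\limsup_{\omega_1\to\infty},
$$
with the same convention for $\liminf$. A bound in this limit holds, up to any prescribed error, at finite frequencies: choose the last one large, then the preceding one, and so on. How large they must be may depend on $V$ and on the basis.

### 3.2 The trace law

Define the truncated mean eigenvalue
$$
\bar\lambda_k=\frac1d\sum_{i=1}^d\min(\lambda_i,\lambda_k).
$$

**Theorem 1.** *There is a universal constant $C_0$ with the following property. Let $V$ be smooth and satisfy (1), and let $k$ be an integer with $C_0\log(\kappa d)\le k\le d$. With probability at least $1-e^{-ck}$ over the basis,*
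$$
\limsup_\omega\tau(J_\omega)\le\frac{C\kappa^4}{\bar\lambda_k}. \tag{2}
$$
*If $V$ is real-analytic, then with the same probability we also have*
$$
\limsup_\omega\|e^{t\mathcal L_{J_\omega}}-\pi\|_{L^\infty\to L^2}\le C\Big(1+\frac{\bar\lambda_kt}{\kappa^4k}\Big)^{-ck}\quad\text{for every }t>0, \tag{3}
$$
$$
\liminf_\omega\gamma(J_\omega)\ge c\min\big(\kappa^{-4}\bar\lambda_k,\ k\lambda_d\big). \tag{4}
$$

The proof is in Appendix B.5. The bounds (2) and (3) do not deteriorate as $\lambda_d\to0$. The right side of (3) decays exponentially, at a rate of order $\bar\lambda_k/\kappa^4$, until it reaches $e^{-ck}$. Since $-J_\omega$ has the same law as $J_\omega$, (3) also holds for the adjoint semigroup. It therefore gives $\chi^2$ convergence from any initial law with bounded density relative to $\pi$.

**Corollary 2 (Fisher-based design).** *Let $V$ be smooth with $a\mathcal F\preceq\nabla^2V\preceq\kappa a\mathcal F$ for some $a>0$. Assume $r:=\mathrm{Tr}(\mathcal F)/\|\mathcal F\|\ge C\log(\kappa d)$, and run Algorithm 1 with input $\mathcal F$. With probability at least $1-e^{-cr}$,*
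$$
\limsup_\omega\tau(J_\omega)\le C\kappa^5\frac d{\mathrm{Tr}(\mathcal F)},
$$
*and, if $V$ is real-analytic,*
$$
\liminf_\omega\gamma(J_\omega)\ge\frac c{\kappa^5}\,\frac{\mathrm{Tr}(\mathcal F)}{d+\mathrm{cond}(\mathcal F)}.
$$

*Proof.* Take $S=a\mathcal F$, which only rescales the frequencies. Averaging the Hessian bound gives $a\ge1/\kappa$. For $k=\lfloor r/2\rfloor$ we have $\bar\lambda_k\ge(\mathrm{Tr}\,S-k\lambda_1)/d\ge\mathrm{Tr}(S)/2d$ and $k\lambda_d\ge\mathrm{Tr}(S)/(4\,\mathrm{cond}(S))$. Apply Theorem 1. ∎

### 3.3 Optimality and the order of quantifiers

The variance bound has a matching lower bound for each individual target.

**Proposition 3.** *Under (1), every skew-symmetric $J$ satisfies $\tau(J)\ge c\kappa^{-3}d/\mathrm{Tr}(\mathcal F)$.*

In Theorem 1 the target is fixed before the perturbation is chosen. This order cannot be reversed.

**Proposition 4.** *For every $S\succ0$, every skew-symmetric $J$ and every integer $1\le r<d$, there is a Gaussian target with $S\preceq\nabla^2V\preceq2S$ for which*
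$$
\tau(J)\ge\frac c{\lambda_{r+1}+\lambda_1e^{-cd/r}}.
$$

Both proofs are in Appendix B.6. Proposition 4 shows that (2) cannot come from a criterion that uses only $J$ and the bounds (1).

### 3.4 Illustration: a few stiff directions

Let $d$ be large and $\kappa=2$. Let $S$ have $\lceil\sqrt d\rceil$ eigenvalues equal to $d$ and all others equal to $1$. Spectra of this shape arise when data inform only a small subspace.

The reversible gap is at most $2$. By Proposition 4, every $J$ has $\tau(J)\ge c$ on some Gaussian in the class. Yet for each analytic target in the class, Theorem 1 with $k=\lceil\sqrt d\rceil$ gives $\gamma(J_\omega)\ge c\sqrt d$ and $\tau(J_\omega)\le C/\sqrt d$. These bounds hold with probability at least $1-e^{-c\sqrt d}$, once the frequencies are sufficiently separated.

### 3.5 Why does the Fisher trace appear?

The fastest rotation moves along closed level curves in the first plane. The area enclosed by such a curve is an adiabatic invariant. Expressing the potential through this area amounts to a Schwarz symmetrization, which preserves strong convexity in the remaining variables. The construction can therefore be repeated in the second plane, and so on.

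At each stage, the gradient of the reduced potential is a conditional expectation of the score. The score thus splits into orthogonal martingale increments $N_j$, one for each oscillator, and a remainder $\nabla W_n$. In whitened coordinates,
$$
\mathrm{Tr}(\mathcal F)=\sum_{j\le n}\mathbb E[N_j^\top SN_j]+\mathbb E[\nabla W_n^\top S\nabla W_n]. \tag{5}
$$
This is a nonlinear counterpart of $\mathrm{Tr}((I+J)S)=\mathrm{Tr}(S)$. The $j$th term measures how strongly the noise drives the $j$th oscillator. We show that random planes make this drive large outside a set of small measure. A transport argument then gives a Nash inequality for the first integrals.

## 4 Conclusion

When the Hessian is comparable to $\mathcal F$ and the effective rank is at least logarithmic, $d/\mathrm{Tr}(\mathcal F)$ is the optimal variance time scale for constant irreversible perturbations, up to powers of $\kappa$.

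Three questions remain open. The first is whether the term $k\lambda_d$ can be removed from (4). The second is whether (3) and (4) hold without analyticity, which is used only in Lemma 11. The third, and the most relevant to ULA, is whether a perturbation of polynomial size achieves the same rate. Zhu et al. (2026) show that large perturbations can be costly after discretization, and our results do not cover their perturbation of minimal jump distance.

## Appendix A. Derivation of the action variables

### A.1 Whitened coordinates

Let $x_*$ minimize $V$, and set $y=S^{1/2}(x-x_*)$ and $U(y)=V(x)-V(x_*)$. From now on $\pi\propto e^{-U}$. The symbols $\mathbb E$ and $(\cdot,\cdot)$ denote expectation and inner product under $\pi$. We have
$$
I\preceq\nabla^2U\preceq\kappa I,\qquad \tfrac12|y|^2\le U\le\tfrac\kappa2|y|^2,\qquad|\nabla U|^2\le2\kappa U.
$$
Integration by parts gives $\mathbb E[y\cdot\nabla U]=d$, so $\mathbb EU\le d$ and $\mathbb E|y|^2\le d$. It also gives $\mathbb E|y|^4\le d(d+2)$ and $\mathbb E|\nabla U|^4\le\kappa^2d(d+2)$.

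The operator $-\mathcal L_{J_\omega}$ is associated with the form $\mathcal E+\sum_j\omega_j\mathcal K_j$ on $H^1(\pi)$, where
$$
\mathcal E(f,g)=\mathbb E[\nabla f^\top S\nabla\bar g],\qquad\mathcal K_j(f,g)=\mathbb E[\nabla f^\top K_j\nabla\bar g].
$$
Write $\mathcal E(f)=\mathcal E(f,f)$. By strong convexity, $H^1(\pi)$ embeds compactly in $L^2(\pi)$, and $\mathrm{Var}(f)\le\mathcal E(f)/\lambda_d$ and $\mathrm{Ent}(f^2)\le2\mathcal E(f)/\lambda_d$ (Bakry et al., 2014).

### A.2 Reduced potentials

Let $P_j$ denote the plane spanned by $e_{2j-1},e_{2j}$, and also the orthogonal projection onto it. Put
$$
Z_j=(P_1+\dots+P_j)^\perp,\qquad\Omega_j=(0,\infty)^j\times Z_j.
$$
On $\Omega_j$, the symbol $\nabla$ always means the gradient in the $Z_j$ variable. We define potentials $W_j$ on $\Omega_j$ recursively, starting from $W_0=U$.

Suppose $W_{j-1}(\alpha,\xi)$ is strongly convex in $\xi$. Write $\xi=x+z$ with $x\in P_j$ and $z\in Z_j$. The flow of
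$$
\mathcal A_j=(K_j\nabla W_{j-1})\cdot\nabla
$$
fixes $(\alpha,z)$ and moves $x$ along a closed convex level curve, which we call an *orbit*. Let $T_j$ be its period and $\alpha_j$ the area it encloses. Let $\langle\cdot\rangle$ be the time average along it. Time and arc length $\ell$ are related by $\mathrm dt=\mathrm d\ell/|P_j\nabla W_{j-1}|$. Define
$$
W_j(\alpha,\alpha_j,z)=W_{j-1}(\alpha,\xi),\qquad N_j=\nabla W_{j-1}-\langle\nabla W_{j-1}\rangle .
$$
The velocity of a closed orbit has mean zero, so $P_jN_j=P_j\nabla W_{j-1}$.

**Lemma 5.** *The function $W_j$ is smooth, and it is analytic if $V$ is. Moreover,*
$$
\nabla W_j=\langle\nabla W_{j-1}\rangle,\qquad\nabla\alpha_j=T_jN_j,\qquad\nabla^2W_j\succeq I,\qquad|\nabla W_j|^2\le2\kappa W_j .
$$

*Proof.* Let $A(\alpha,E,z)$ be the area of $\{x:W_{j-1}(\alpha,x+z)\le E\}$. Above the minimal level it is smooth, respectively analytic, by the implicit function theorem in polar coordinates around the minimizer. The coarea formula gives $\partial_EA=T_j$ and $\nabla_zA=-T_j\langle\nabla_zW_{j-1}\rangle$. Since $W_j$ inverts $A$ in the variable $E$, the regularity and the first two identities follow.

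The function $W_{j-1}-|z|^2/2$ is convex in $(x,z)$. By the Brunn–Minkowski inequality, a convex combination of two of its sublevel sections of area $\alpha_j$ has area at least $\alpha_j$. Hence $W_j-|z|^2/2$ is convex in $z$. The last bound follows by induction and Jensen's inequality. ∎

### A.3 Martingale decomposition

Off the null set $\{P_j\nabla W_{j-1}=0\}$, the map $(\alpha,\xi)\mapsto(\alpha,\alpha_j,z)$ is a proper submersion onto $\Omega_j$. Its fibers are the orbits, and it sends Lebesgue measure to Lebesgue measure.

Composing these maps, we regard functions on $\Omega_j$ as functions of $y$. They generate a $\sigma$-algebra $\mathcal G_j$, with $\mathcal G_j\subset\mathcal G_{j-1}$. The image of $\pi$ on $\Omega_j$ has density proportional to $e^{-W_j}$. On $\mathcal G_{j-1}$-measurable functions, $\mathbb E[\,\cdot\mid\mathcal G_j]=\langle\cdot\rangle$.

Let $\mathcal H_j=H^1(\pi)\cap L^2(\mathcal G_j)$. This space contains $C_c^\infty(\Omega_j)$. For $f\in\mathcal H_j$ and $l\le j$, let $f_l$ be $f$ viewed as a function on $\Omega_l$. We use three orbit averages:
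$$
\mu_j=\langle N_j^\top SN_j\rangle,\qquad v_j=\langle|x-\langle x\rangle|^2\rangle,\qquad b_j=\langle|P_jN_j|^2\rangle .
$$

**Lemma 6.** *(a) For $f\in\mathcal H_j$ and $l\le j$, there is a $\mathcal G_l$-measurable scalar $\psi_l$ such that*
$$
\nabla f_{l-1}=\psi_lN_l+\nabla f_l,\qquad\nabla f_l=\mathbb E[\nabla f\mid\mathcal G_l].
$$
*Consequently,*
$$
\mathcal E(f)=\sum_{l\le j}\mathbb E[|\psi_l|^2\mu_l]+\mathbb E|S^{1/2}\nabla f_j|^2. \tag{6}
$$
*(b) Let $f\in\mathcal H_{j-1}$. Then $\mathcal K_j(f,g)=0$ for $g\in\mathcal H_j$, and $\mathcal K_j(f,g)=-(f,\mathcal A_jg)$ for $g\in C_c^\infty(\Omega_{j-1})$.*

*Proof.* Local coordinates for the submersion show that $f_l\in H^1_{\mathrm{loc}}(\Omega_l)$. The chain rule gives the first identity, with $\psi_l=T_l\,\partial f_l/\partial\alpha_l$. Since $\langle N_l\rangle=0$, the terms $\psi_lN_l$ are the martingale increments of $\nabla f$. This proves (a).

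For $f,g\in\mathcal H_{j-1}$, orthogonality of the increments and the identity $N_l^\top K_jN_l=0$ give
$$
\mathcal K_j(f,g)=\mathbb E[\nabla f_{j-1}^\top K_j\nabla\bar g_{j-1}].
$$
For compactly supported $g$, integrate by parts on $\Omega_{j-1}$. For $g\in\mathcal H_j$, the integrand is a $\mathcal G_j$-measurable multiple of $\mathcal A_jf_{j-1}$, which has mean zero on almost every orbit. ∎

Identity (5) is (6) with $f=U$.

## Appendix B. Proofs

In B.1–B.5 we work under the hypotheses of Theorem 1, with $C_0$ sufficiently large, and write $\bar\lambda=\bar\lambda_k$.

### B.1 Random planes are coupled to the stiff directions

The reduced potentials need not inherit the upper Hessian bound. The next lemma does not use one.

**Lemma 7.** *Let $W\in C^2(\mathbb R^m)$ satisfy $\nabla^2W\succeq I$. Fix $\xi\in\mathbb R^m$ and suppose $|\nabla W|\le M$ on $\Sigma=\{W=W(\xi)\}$. Let $Q$ be an orthogonal projection of rank $q\ge24$, and let $0<\delta,\eta\le1\le M$. Call $\xi$ bad for a plane $P$ if some $x\in\Sigma\cap(\xi+P)$ satisfies*
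$$
|x-\xi|\ge\delta,\qquad|Q(\nabla W(x)-\nabla W(\xi))|\le\eta\sqrt{q/m}\,|x-\xi| .
$$
*For a uniformly random two-dimensional subspace $P$, this has probability at most $m^2(M/\delta)^4(C\eta)^{q/4}$.*

*Proof.* Write $P=G\mathbb R^2$, where $G\in\mathbb R^{m\times2}$ has independent $\mathcal N(0,1/m)$ entries. Put $L=\eta^{-1/2}$. Both singular values of $G$ lie in $[1/L,L]$ except with probability $(C/L)^{m-1}$ (Chen and Dongarra, 2005, and the $\chi^2$ tail bound). We discard the exceptional event.

Strong convexity gives $\mathrm{diam}\,\Sigma\le2M$. A witness $x=\xi+Gu$ therefore has $\delta/L\le|u|\le2ML$. Cover this annulus by at most $Cm^2(M/\delta)^4\eta^{-6}$ discs of radius $\varepsilon=\eta^2\delta^2/(mML)$, centered in the annulus.

Fix one disc, with center $u_0$, and condition on $(I-Q)G$. Put $t=2\eta L\sqrt{q/m}\,|u_0|$. Then $4ML\varepsilon\le t^2$ and $2L\varepsilon\le t$. Suppose that two matrices $G,G'$ compatible with the conditioning have witnesses $x=\xi+Gu$ and $x'=\xi+G'u'$ with $u,u'$ in the disc. Then
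$$
|Q(\nabla W(x)-\nabla W(x'))|\le2t,\qquad|(I-Q)(x-x')|\le2L\varepsilon .
$$
By strong convexity,
$$
|x-x'|^2\le(\nabla W(x)-\nabla W(x'))\cdot(x-x')\le2t|x-x'|+t^2.
$$
Hence $|x-x'|\le3t$ and $|(G-G')u_0|\le4t$.

The admissible values of $QGu_0$ thus lie in a ball of radius $8\sqrt\eta\sqrt{q/m}\,|u_0|$. This vector has law $\mathcal N(0,|u_0|^2I_q/m)$ and is independent of $(I-Q)G$. The ball therefore has probability at most $(C\sqrt\eta)^q$. Sum over the discs and use $q/2-6\ge q/4$. ∎

We also use the Johnson–Lindenstrauss lemma for subspaces (Vershynin, 2018, Lemma 5.3.2, combined with a net). There is $c_0\in(0,1/4)$ with the following property. Let $X,Y\subset\mathbb R^d$ be subspaces, one fixed and the other uniformly distributed, with $\dim X\le2c_0\dim Y$. Then, with probability at least $1-Ce^{-c\dim Y}$,
$$
|P_Yx|^2\ge\frac{\dim Y}{4d}|x|^2\qquad\text{for all }x\in X. \tag{7}
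$$

Set
$$
n=\lfloor(d-c_0k)/2\rfloor,\qquad s=c_0^2k/208,\qquad\rho=\max_{j\le n}\frac{\bar\lambda v_j}{\mu_j}.
$$
For large $C_0$ we have $4\le c_0k\le\dim Z_n\le2c_0k$ and $s\ge\max(16,\log(\kappa d))$.

**Proposition 8.** *With probability at least $1-e^{-ck}$,*
$$
\|\rho\|_s\le C\qquad\text{and}\qquad z^\top Sz\ge\tfrac14\bar\lambda|z|^2\quad\text{for all }z\in Z_n. \tag{8}
$$

*Proof.* Let $\mathbf P$ be the joint law of the basis and an independent point $y\sim\pi$.

**Step 1: One projection.** Fix $j\le n$ and put $m=\dim Z_{j-1}$. Let $Q$ be a projection in $Z_{j-1}$ of rank $q\ge c_0^2k$ that depends only on $P_1,\dots,P_{j-1}$. Define
$$
\rho_Q=\frac qm\,\frac{v_j}{\langle|QN_j|^2\rangle}.
$$
Given $y$ and the earlier planes, $P_j$ is uniform in $Z_{j-1}$. So Lemma 7 applies to $W_{j-1}(\alpha,\cdot)$ whenever $2\kappa U(y)\le M^2$.

Suppose that bad points occupy less than half of the period of an orbit. By Markov's inequality, some point $\xi$ of the orbit is not bad and has $|QN_j(\xi)|^2\le2\langle|QN_j|^2\rangle$. Then
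$$
v_j\le\delta^2+\frac m{q\eta^2}\langle|Q(N_j-N_j(\xi))|^2\rangle\le\delta^2+\frac{3m}{q\eta^2}\langle|QN_j|^2\rangle .
$$
If also $v_j\ge2\delta^2$, this gives $\rho_Q\le6/\eta^2$.

We next bound the mass of orbits with $v_j<2\delta^2$ and $2\kappa U\le M^2$, assuming $M^2\ge2\kappa$. Let $W_*$ be the minimum of $W_{j-1}$ on the plane of the orbit, attained at $x_0$. By convexity,
$$
W_{j-1}-W_*\le\langle(x-x_0)\cdot N_j\rangle=\langle(x-\langle x\rangle)\cdot N_j\rangle\le2M\delta .
$$
This sublevel set has area at most $CM\delta$, by strong convexity. On the other hand, the gradient bound of Lemma 5 shows that $\{W_{j-1}\le W_*+1\}$ contains a disc of radius $1/(2M)$. The conditional probability of such orbits, given the plane, is therefore at most $CM^3\delta$.

Combining these estimates with $\mathbb EU\le d$ yields
$$
\mathbf P(\rho_Q>6\eta^{-2})\le2d^2(M/\delta)^4(C\eta)^{q/4}+2\kappa d/M^2+CM^3\delta .
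$$
Choose $M=(C\eta)^{-q/104}$ and $\delta=M^{-5}$. The right side is at most $C\kappa d^2/M^2$, and this bound is trivial when $M^2<2\kappa$. Since $q/104\ge2s\ge2\log(\kappa d)$, we obtain $\mathbf P(\rho_Q>t)\le(C/t)^{2s}$ for all $t>0$. The $s$th moment of $\rho_Q$ under $\mathbf P$ is thus at most $C^s$.

**Step 2: From projections to $S$.** Let $\Pi_i$ project onto the top $i$ eigenvectors of $S$, and set $\lambda_{d+1}=0$. Then
$$
S\succeq\sum_{i\ge k}(\lambda_i-\lambda_{i+1})\Pi_i,\qquad\sum_{i\ge k}(\lambda_i-\lambda_{i+1})\frac id=\bar\lambda . \tag{9}
$$
Applying (7) with $X=Z_n$ and $Y=\mathrm{ran}\,\Pi_i$ for each $i\ge k$ gives the second part of (8).

For $i\ge k$ and $j\le n$, let $q=\lceil c_0\min(i,m)\rceil$. Let $Q_{ij}$ project onto the top $q$ right singular vectors of $\Pi_i|_{Z_{j-1}}$. Apply (7) to the larger of $Z_{j-1}$ and $\mathrm{ran}\,\Pi_i$ and to a $q$-dimensional subspace of the smaller. The top $q$ squared singular values are then at least $\max(i,m)/4d\ge c_0im/(4dq)$. Hence
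$$
\langle|\Pi_iN_j|^2\rangle\ge\frac{c_0}4\,\frac id\,\frac{v_j}{\rho_{Q_{ij}}}.
$$
By (9), $\rho\le C\max_{i,j}\rho_{Q_{ij}}$.

The uses of (7) fail with total probability at most $Cd^2e^{-ck}$. By Step 1 and Markov's inequality, $\sum_{i,j}\|\rho_{Q_{ij}}\|_s^s\le d^2(eC)^s$ except with probability $e^{-s}$. Since $d^{2/s}\le e^2$, the claim follows. ∎

From now on we fix a basis satisfying (8).

### B.2 A Hardy inequality on the orbits

For a function $h$ on $Z_{j-1}$, let $\bar h$ be its average over the planar region enclosed by the current $j$th orbit.

**Lemma 9.** *For real $h$, we have $\mathbb E[b_j\bar h^2]\le C\kappa^3\,\mathbb E[h^2]$.*

*Proof.* Write $W=W_{j-1}$ and $e^{-\bar U(\xi)}=\int e^{-W(\alpha,\xi)}\,\mathrm d\alpha$. This is the marginal of $e^{-U}$ on $Z_{j-1}$, so $\bar U$ is convex.

**Step 1: A quadratic upper bound.** For $x\in Z_{j-1}$ we have $x\cdot\nabla U(y)-U(y)\le\kappa|x|^2/2-U(y-x)$. Since $\nabla W$ is a conditional expectation of $\nabla U$, Jensen's inequality gives
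$$
\int e^{x\cdot\nabla W(\alpha,\xi)-W(\alpha,\xi)}\,\mathrm d\alpha\le e^{\kappa|x|^2/2-\bar U(\xi-x)}. \tag{10}
$$
For $x\in P_j$, set $w(x)=W(\alpha,\xi+x)-W(\alpha,\xi)$ and $g=P_j\nabla\bar U(\xi)$. Convexity gives
$$
w(x)-W(\alpha,\xi)\le2x\cdot\nabla W(\alpha,\xi+x)-W(\alpha,\xi+x).
$$
Applying (10) at the point $\xi+x$ with the vector $2x$, we get
$$
\mathbb E[e^{w(x)}\mid\xi]\le e^{2\kappa|x|^2+\bar U(\xi)-\bar U(\xi-x)}\le e^{2\kappa|x|^2+g\cdot x}.
$$
Define
$$
\zeta(\alpha,\xi)=\tfrac32+\log\sum_{x\in\kappa^{-1/2}\mathbb Z^2}e^{w(x)-g\cdot x-3\kappa|x|^2}.
$$
Then $\zeta\ge1$ and $\mathbb E[\zeta\mid\xi]\le C$. Every point of $P_j$ is the mean of a random lattice point of variance at most $1/(2\kappa)$. Convexity of $w$ therefore gives, for all $x\in P_j$,
$$
\nabla w(0)\cdot x+\tfrac12|x|^2\le w(x)\le g\cdot x+3\kappa|x|^2+\zeta . \tag{11}
$$

**Step 2: The orbits that enclose $\xi$.** By (11), $|\nabla w(0)-g|^2\le12\kappa\zeta$. So for $\epsilon\ge0$, the set $\{w\le\epsilon\}$ lies in the centered disc of radius $R=C(|g|+\sqrt{\kappa\zeta}+\sqrt\epsilon)$. On the disc of radius $2R$ we have $|w|\le C\kappa R^2$. By convexity, $|\nabla w|\le C\kappa R$ on $\{w\le\epsilon\}$.

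Call $(\alpha,\xi)$ *inner* if $|g|^2\le24\kappa\zeta$, and *outer* otherwise. At an inner point, the orbit $\{w=\epsilon\}$ satisfies
$$
b_je^{-\epsilon}\le C\kappa^3\zeta . \tag{12}
$$
At an outer point, (11) shows that $\{w\le0\}$ contains a disc of radius $c|g|/\kappa$. A convex set containing a disc of radius $r$ has perimeter at most $2/r$ times its area. Since $T_jb_j=\oint|\nabla w|\,\mathrm d\ell$, the orbit $\{w=\epsilon\}$ satisfies
$$
T_jb_j/\alpha_j\le C\kappa^2\sqrt{1+\epsilon}. \tag{13}
$$

**Step 3: Integration.** Fix $(\alpha,z)$. Index the orbits of this plane by their area $A$, with energy $E(A)$. Then $\mathrm dA=T_j\,\mathrm dE$ and $\bar h(A)=A^{-1}\int_0^A\langle h\rangle$. Split $h$ into its inner and outer parts.

For the outer part, Jensen's inequality, Fubini's theorem and (13) give
$$
\int b_j\bar h^2e^{-E}\,\mathrm dA\le\int h^2\int_{W}^\infty\frac{T_jb_j}Ae^{-E}\,\mathrm dE\,\mathrm dx\le C\kappa^2\int h^2e^{-W}\,\mathrm dx .
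$$
For the inner part, put $p(A)=\sup_{A'\ge A}b_j(A')e^{-E(A')}$. This function is nonincreasing, so $\sqrt{p(A)}\,|\bar h(A)|\le A^{-1}\int_0^A\sqrt p\,\langle|h|\rangle$. The classical Hardy inequality and (12) give
$$
\int b_j\bar h^2e^{-E}\,\mathrm dA\le4\int p\,h^2\,\mathrm dx\le C\kappa^3\int\zeta h^2e^{-W}\,\mathrm dx .
$$
Add the two bounds and integrate over $(\alpha,z)$. The original function $h$ depends only on $\xi$, and $\mathbb E[\zeta\mid\xi]\le C$. ∎

### B.3 A Nash inequality for the first integrals

**Proposition 10.** *Let $\beta=c\bar\lambda/\kappa^4$, with $c$ sufficiently small. Every bounded real $f\in\mathcal H_n$ with mean zero satisfies*
$$
\beta\|f\|_2^{2+4/s}\le\mathcal E(f)\,\|f\|_\infty^{4/s}. \tag{14}
$$

*Proof.* We may assume $\|f\|_\infty=1/2$. Step 1 follows the transport proof of entropy inequalities (Cordero-Erausquin, 2002), using triangular maps as in Bogachev et al. (2005).

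**Step 1: Transport.** Use coordinates in the basis $(e_i)$. Let $\Psi$ be the Knothe map from $(1+f)\pi$ to $\pi$ in which $\Psi_i$ depends on $y_i,\dots,y_d$. Then $\partial_i\Psi_i$ is the ratio of two one-dimensional conditional densities evaluated at the same quantile.

The conditional laws of $\pi$ that occur here have potentials with second derivative in $[1,\kappa]$ (Brascamp and Lieb, 1976). By the contraction theorem of Caffarelli (2000), their densities at quantile $p$ lie in $[\mathcal I(p),\sqrt\kappa\,\mathcal I(p)]$. Here $\mathcal I(p)$ is the standard Gaussian density at quantile $p$, a concave symmetric function. Multiplying by $1+f$ changes conditional densities and tail probabilities by a factor of at most $3$. Hence $\Psi_i$ is Lipschitz in $y_i$, with
$$
0<\partial_i\Psi_i\le9\sqrt\kappa .
$$

Put $u=y-\Psi(y)$ and $\theta(t)=t-1-\log t$. The Jacobian identity $(1+f)e^{-U}=e^{-U\circ\Psi}\prod_i\partial_i\Psi_i$ and strong convexity give
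$$
\log(1+f)+\tfrac12|u|^2+\sum_i\theta(\partial_i\Psi_i)\le\nabla U\cdot u-\sum_i\partial_iu_i .
$$
Integrate against $(1+f)\pi$. After integration by parts, the right side becomes $\mathbb E[\nabla f\cdot u]$. On the left, use $\mathrm{Ent}(1+f)\ge\|f\|_2^2/3$ and $\theta(t)\ge(t-1)^2/(2\max(1,t))$. With $h_j=\partial_{2j-1}u_{2j-1}+\partial_{2j}u_{2j}$, we obtain
$$
D:=\|f\|_2^2+\|u\|_2^2+\kappa^{-1/2}\sum_{j\le n}\|h_j\|_2^2\le C\,\mathbb E[\nabla f\cdot u]. \tag{15}
$$

**Step 2: Reduction to orbits.** By triangularity, $P_ju$ and $h_j$ depend only on the component of $y$ in $Z_{j-1}$. Likewise, the component of $u$ in $Z_n$ is $\mathcal G_n$-measurable. Lemma 6 gives
$$
\mathbb E[\nabla f\cdot u]=\sum_{j\le n}\mathbb E[\psi_j\langle u\cdot P_jN_j\rangle]+\mathbb E[\nabla f_n\cdot u].
$$
The divergence theorem holds on almost every orbit, because each $u_i$ is Lipschitz in $y_i$. It gives $\langle u\cdot P_jN_j\rangle=\alpha_j\bar h_j/T_j$. Applied to the field $x-\langle x\rangle$, it gives $2\alpha_j/T_j\le\sqrt{v_jb_j}$.

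Put $Y=\sum_{j\le n}b_j\bar h_j^2$. We now use $v_j\le\rho\mu_j/\bar\lambda$, the Cauchy–Schwarz inequality, (6) and (8) to get
$$
\mathbb E[\nabla f\cdot u]\le C\big(\mathcal E(f)/\bar\lambda\big)^{1/2}\big(\mathbb E[\rho Y]+\|u\|_2^2\big)^{1/2}. \tag{16}
$$

**Step 3: Removing the weight $\rho$.** Lemma 9 gives $\mathbb EY\le C\kappa^4D$. Since $|h_j|\le18\sqrt\kappa$ and $b_j\le2\kappa U$, we also have $\|Y\|_2\le C\kappa^3d^2$. Hölder's inequality and $s\ge\log(\kappa d)$ yield
$$
\mathbb E[\rho Y]\le(\mathbb EY)^{1-2/s}\,\|\rho\|_s\,\|Y\|_2^{2/s}\le C\kappa^4D^{1-2/s}.
$$
Combine this with (15) and (16), and use $D\ge\|f\|_2^2$ and $\|f\|_2\le1$:
$$
\|f\|_2^2\le D\le C\kappa^4\bar\lambda^{-1}\mathcal E(f)\,(D^{-2/s}+1)\le C\kappa^4\bar\lambda^{-1}\mathcal E(f)\,\|f\|_2^{-4/s}.
$$
This is (14). ∎

### B.4 Passage to separated frequencies

**Lemma 11.** *Let $V$ be real-analytic. For almost every basis satisfying (8) and every $j\le n$, the following holds. If $\phi\in\mathcal H_{j-1}$ is an eigenfunction of the flow of $\mathcal A_j$ with nonzero frequency, then $\mathcal E(\phi)\ge\beta\|\phi\|_2^2$.*

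*Proof.* Condition on the earlier planes and write $W=W_{j-1}$. The period $T(\alpha,\xi,P)$ is analytic in the point and the plane $P$, on the set $\{P\nabla W\ne0\}$. This set is connected, being the complement of a submanifold of codimension two.

**Case 1: $T$ depends on $(\alpha,\xi)$.** Its differential in these variables is then nonzero almost everywhere. For almost every $P_j$, all level sets of $T_j$ are therefore null. An eigenfunction of frequency $\nu\ne0$ vanishes outside $\{\nu T_j\in2\pi\mathbb Z\}$, so it is zero.

**Case 2: $T$ depends only on $P$.** We first show that $W$ is quadratic in $\xi$. Shrinking an orbit to a point gives
$$
\det(\nabla^2W|_P)=(2\pi/T(P))^2\qquad\text{whenever }P\perp\nabla W.
$$
In dimension at least three, an inner product is determined by the areas it assigns to parallelograms, as simultaneous diagonalization shows. Recall that $\dim Z_{j-1}\ge4$. Hence the Hessian $H$ at the minimizer $\xi_*(\alpha)$ does not depend on $\alpha$, and at every other point $\nabla^2W$ agrees with $H$ on $\nabla W^\perp$.

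In linear coordinates where $H=I$, every level set is umbilic with curvature $1/|\nabla W|$. It is therefore a sphere, with center $o(W)=\xi-\nabla W$. Differentiating gives $I-\nabla^2W=o'(W)\nabla W^\top$. This matrix is symmetric at every point of the sphere, which forces $o'=0$. Thus $\nabla^2W=H$ everywhere. The gradient bound of Lemma 5 then gives $H\preceq\kappa I$ in the original coordinates.

Given $\alpha$, the variable $H^{1/2}(\xi-\xi_*)$ is standard Gaussian, and the flow rotates the plane $\tilde P=H^{1/2}P_j$. By (6), $\mathcal E(\phi)$ dominates the Gaussian Dirichlet form with matrix $\tilde S=H^{1/2}SH^{1/2}$, where $S$ is compressed to $Z_{j-1}$.

Rotation multiplies $\phi$ by a phase, so we may replace $\tilde S$ by its rotational average. That average is block diagonal and equals $\vartheta I$ on $\tilde P$, with $\vartheta=\frac12\mathrm{Tr}(\tilde S|_{\tilde P})$. Since $\phi$ has mean zero on almost every plane, the Gaussian Poincaré inequality gives $\mathcal E(\phi)\ge\vartheta\|\phi\|_2^2$.

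Finally, an orbit of radius $R$ in $\tilde P$ has $\mu_j=\vartheta R^2$ and $v_j\ge R^2/\kappa$. So $\rho\ge\bar\lambda/(\kappa\vartheta)$ almost everywhere, and (8) gives $\vartheta\ge c\bar\lambda/\kappa\ge\beta$. ∎

Let $-\mathcal L^{(j)}$ be the operator on $L^2(\mathcal G_j)$ associated with the form
$$
\mathcal B_j=\mathcal E+\sum_{l>j}\omega_l\mathcal K_l\qquad\text{on }\mathcal H_j .
$$
The form is closed and sectorial, with real part $\mathcal E$. Hence $e^{t\mathcal L^{(j)}}$ is an analytic contraction semigroup. It preserves means and contracts mean-zero functions at rate at least $\lambda_d$. Also $\mathcal L^{(0)}=\mathcal L_{J_\omega}$.

The next lemma is a version of strong-drift averaging (compare Constantin et al., 2008, and Franke et al., 2010) in a form that can be iterated.

**Lemma 12.** *Fix $j\le n$ and the frequencies $\omega_l$ with $l>j$. Let $\omega=\omega_j\to\infty$ along a sequence, and let $f_\omega\rightharpoonup f$ in $L^2(\mathcal G_{j-1})$. Put*
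$$
u_\omega(t)=e^{t\mathcal L^{(j-1)}}f_\omega,\qquad u(t)=e^{t\mathcal L^{(j)}}\mathbb E[f\mid\mathcal G_j].
$$
*(a) For every $t\ge0$, $u_\omega\rightharpoonup u$ in $L^2(0,t;H^1)$, and $(u_\omega(t)-u(t),g)\to0$ for all $g\in L^2(\mathcal G_j)$.*

*(b) If the conclusion of Lemma 11 holds, then*
$$
\limsup\big(\|u_\omega(t)\|_2^2-e^{-2\beta t}\|f_\omega\|_2^2\big)\le\|u(t)\|_2^2-e^{-2\beta t}\|u(0)\|_2^2 .
$$

*Proof.* (a) For $g\in\mathcal H_{j-1}$,
$$
\tfrac{\mathrm d}{\mathrm dt}(u_\omega,g)+\mathcal B_j(u_\omega,g)+\omega\mathcal K_j(u_\omega,g)=0, \tag{17}
$$
where $\mathcal B_j$ is extended to $H^1$ by the same formula. The energy identity
$$
\|u_\omega(t)\|_2^2+2\int_0^t\mathcal E(u_\omega)=\|f_\omega\|_2^2
$$
gives a subsequential weak limit $\tilde u$ in $L^2_{\mathrm{loc}}([0,\infty);H^1)$.

Divide (17) by $\omega$ and use Lemma 6(b). This gives $(\tilde u(t),\mathcal A_jg)=0$ for almost every $t$ and all $g\in C_c^\infty(\Omega_{j-1})$. These test functions are dense and are preserved by the flow. So $\tilde u(t)$ is invariant and belongs to $\mathcal H_j$.

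For $g\in\mathcal H_j$ the last term of (17) vanishes. Hence $(u_\omega(t),g)\to(f,g)-\int_0^t\mathcal B_j(\tilde u,g)$ for every $t$. Uniqueness of weak solutions gives $\tilde u=u$, and (a) follows.

(b) Let $w=u_\omega-u$. Subtract the two energy identities. The cross terms vanish in the limit by (a), leaving
$$
\|w(t)\|_2^2+2\int_0^t\mathcal E(w)=\|w(0)\|_2^2+o(1).
$$
Start from a subsequence attaining the limit superior. By Helly's theorem we may assume that $\|w(t)\|_2^2\to\Lambda(t)$ for all $t\ge0$, with $\Lambda$ nonincreasing.

Fix $0\le\chi\in C_c^\infty(0,\infty)$ and consider the positive operators
$$
R_\omega=\int\chi(t)\,(\cdot,w(t))\,w(t)\,\mathrm dt .
$$
We have $\mathrm{Tr}\,R_\omega\to\int\chi\Lambda$ and $\int\chi\,\mathcal E(w)\to\frac12\int\chi'\Lambda$. Because $H^1\subset L^2$ is compact, a subsequence converges in trace norm to an operator $R$. Apply Fatou's lemma in an eigenbasis of $\mathcal E$. For any spectral decomposition $R=\sum_ir_i(\cdot,\phi_i)\phi_i$, it gives
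$$
\sum_ir_i=\int\chi\Lambda,\qquad\sum_ir_i\,\mathcal E(\phi_i)\le\tfrac12\int\chi'\Lambda . \tag{18}
$$

For $g\in C_c^\infty(\Omega_{j-1})$, equation (17) shows that $\frac{\mathrm d}{\mathrm dt}(w,g)-\omega(w,\mathcal A_jg)$ is bounded in $L^2(\mathrm{supp}\,\chi)$. Multiply by $\chi\,\overline{(w,g)}/\omega$, take real parts and integrate. In the limit, $\mathrm{Re}(R\mathcal A_jg,g)=0$. Thus the quadratic form of $R$ is invariant under the flow, and $R$ commutes with the flow.

The nonzero eigenspaces of $R$ are finite-dimensional, so we may choose the $\phi_i$ to be eigenfunctions of the flow. By (a), $R$ vanishes on $L^2(\mathcal G_j)$, so their frequencies are nonzero. Lemma 11 and (18) give $\Lambda'\le-2\beta\Lambda$ in the sense of distributions. Hence $\Lambda(t)\le e^{-2\beta t}\Lambda(0)$. Since $\|u_\omega(t)\|_2^2\to\|u(t)\|_2^2+\Lambda(t)$ for all $t\ge0$, (b) follows. ∎

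### B.5 Proof of Theorem 1

**Step 1: Decay of the reduced semigroup.** By Lemma 12(a) and induction, each $e^{t\mathcal L^{(j)}}$ contracts $L^\infty$. Let $f\in L^2(\mathcal G_n)$ be real with mean zero and $\|f\|_\infty\le1$. By (14), the function $\Lambda(t)=\|e^{t\mathcal L^{(n)}}f\|_2^2$ satisfies $\Lambda'\le-2\beta\Lambda^{1+2/s}$. Therefore
$$
\|e^{t\mathcal L^{(n)}}f\|_2^2\le(1+4\beta t/s)^{-s/2}. \tag{19}
$$
This bound is uniform in the frequencies $\omega_l$ with $l>n$.

**Step 2: Asymptotic variance.** Define $\tau_j$ as $\tau$ was defined, but for $\mathcal L^{(j)}$ and $\mathcal G_j$-measurable observables. Apply Riesz–Thorin interpolation to $\varphi\mapsto e^{t\mathcal L^{(n)}}\mathbb E[\varphi\mid\mathcal G_n]-\pi(\varphi)$, between (19) and the $L^2$ contraction. Its $L^4\to L^2$ norm is at most $C(1+4\beta t/s)^{-s/8}$. Since $s\ge16$, integration gives $\tau_n\le C/\beta$.

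In Lemma 12, let the $f_\omega$ be near-maximizers for $\tau_{j-1}$. The Poisson solutions $\int_0^\infty u_\omega\,\mathrm dt$ are bounded in $H^1$. By part (a), the uniform decay rate $\lambda_d$ and compactness, they converge in $L^2$ to $\int_0^\infty u\,\mathrm dt$. Conditional expectation contracts $L^4$, so $\limsup_{\omega_j}\tau_{j-1}\le\tau_j$. Iterating proves (2).

**Step 3: Mixing.** Assume now that $V$ is analytic. For $p\in\{2,\infty\}$, put
$$
\Theta_j^p=\sup\big(\|e^{t\mathcal L^{(j)}}f\|_2^2-e^{-2\beta t}\|f\|_2^2\big),
$$
where the supremum is over real mean-zero $f\in L^2(\mathcal G_j)$ with $\|f\|_p\le1$. These sets are weakly compact, and conditional expectation maps each into the next. Lemma 12(b) therefore gives $\limsup_{\omega_j}\Theta_{j-1}^p\le\Theta_j^p$.

For $p=\infty$, combine this with (19) and $e^{-2\beta t}\le(1+4\beta t/s)^{-s/2}$:
$$
\limsup_\omega\|e^{t\mathcal L_{J_\omega}}-\pi\|_{L^\infty\to L^2}\le C(1+4\beta t/s)^{-s/4}.
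$$
This gives (3), since $1+ax\ge(1+x)^{\min(a,1)}$ for $a,x\ge0$.

**Step 4: Spectral gap.** Let $f\in\mathcal H_n$ be real with mean zero and $\|f\|_2=1$, and suppose $\mathcal E(f)\le s\lambda_d/8$. Let $g\in\mathcal H_n$ be $f$ truncated at $\pm e^s$. The logarithmic Sobolev inequality gives
$$
\|f-g\|_2^2\le\frac{\mathbb E[f^2\log_+f^2]}{2s}\le\frac{2\mathcal E(f)/\lambda_d+1}{2s}\le\frac14 .
$$
So $\mathrm{Var}(g)\ge1/4$. Applying (14) to $g-\mathbb Eg$ gives $\mathcal E(f)\ge\mathcal E(g)\ge c\beta$.

It follows that $\mathcal E\ge\beta'\,\mathrm{Var}$ on $\mathcal H_n$, with $\beta'=c\min(\beta,s\lambda_d)\le\beta$. Hence $\Theta_n^2\le e^{-2\beta't}-e^{-2\beta t}$, and Step 3 gives
$$
\limsup_\omega\|e^{t\mathcal L_{J_\omega}}-\pi\|_{L^2\to L^2}\le e^{-\beta't}.
$$
The norm on the left is at least $e^{-t\gamma(J_\omega)}$. This proves (4). ∎

### B.6 Proofs of Propositions 3 and 4

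Let $K=S^{1/2}JS^{1/2}$. Both proofs test against a conserved quantity, a standard way to bound relaxation from below (see Eberle and Lörler, 2026).

Suppose $f\in H^1(\pi)$ is real with mean zero and $(K\nabla U)\cdot\nabla f=0$. If $-\mathcal L_Jg=f$, then $\|f\|_2^2=\mathcal E(g,f)$ and $\sigma_J^2(f)=2\mathcal E(g)$. By the Cauchy–Schwarz inequality,
$$
\tau(J)\ge\frac{2\|f\|_2^4}{\mathcal E(f)\,\|f\|_4^2}. \tag{20}
$$

*Proof of Proposition 3.* Take $f=U-\mathbb EU$, so that $\mathcal E(f)=\mathrm{Tr}(\mathcal F)$. Integration by parts gives
$$
\mathrm{Cov}(U,\,y\cdot\nabla U)=d,\qquad\mathrm{Var}(y\cdot\nabla U)=d+\mathbb E[y^\top\nabla^2U\,y]\le2\kappa d .
$$
Hence $\|f\|_2^2\ge d/(2\kappa)$. The Poincaré inequality $\mathrm{Var}(g)\le\mathbb E|\nabla g|^2$, applied to $f$ and to $f^2$, gives $\|f\|_4^2\le C\|\nabla U\|_4^2\le C\kappa d$. Insert these bounds into (20). ∎

*Proof of Proposition 4.* Let $m=\lfloor d/2\rfloor$ and $\delta=1/10$. The normal form of $K$ provides orthonormal vectors $q_1,\dots,q_m\in\mathbb C^d$ with $Kq_l=\mathrm i\nu_lq_l$ and $0\le\nu_1\le\dots\le\nu_m$. Their span is orthogonal to its complex conjugate.

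Put $a_l=\Pi_rq_l\in\mathbb C^r$. Define $\epsilon$ by $(1+1/\epsilon)^r=(1+\delta^2)^m$, and let $M_l=\epsilon I+\sum_{i\le l}a_ia_i^*$. Since $\sum_la_la_l^*\preceq I$,
$$
\prod_{l\le m}(1+a_l^*M_{l-1}^{-1}a_l)=\frac{\det M_m}{\det M_0}\le(1+\delta^2)^m .
$$
So for some $l$,
$$
\delta^2\ge a_l^*M_{l-1}^{-1}a_l=\min_{t\in\mathbb C^{l-1}}\Big(|t|^2+\epsilon^{-1}\Big|a_l-\sum_{i<l}t_ia_i\Big|^2\Big).
$$
With the minimizing $t$, set
$$
w=q_l-\sum_{i<l}t_iq_i,\qquad w'=q_l-\sum_{i<l}t_i\frac{\nu_i}{\nu_l}q_i,
$$
taking $w'=w$ if $\nu_l=0$. Then $Kw=\mathrm i\nu_lw'$ and $|\Pi_rw|^2\le2\min(1,\epsilon)\le Ce^{-cd/r}$.

Moreover, $|w-w'|\le\delta$, $|w'|\ge1$, and $w^*w'$ is real. A scaled reflection therefore gives a Hermitian operator $R$ on the span of the $q_i$ with $Rw'=w-w'$ and $\|R\|\le\delta$. Extend it by zero. The matrix $H=(I+R+\bar R)/(1-\delta)$ is real symmetric, with $I\preceq H\preceq2I$ and $Hw'=w/(1-\delta)$.

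Take $U=\frac12y^\top Hy$. Then
$$
(K\nabla U)\cdot\nabla(w^\top y)=-\frac{\mathrm i\nu_l}{1-\delta}\,w^\top y,
$$
so $f=|w^\top y|^2-\mathbb E|w^\top y|^2$ is conserved. Its $L^2$ and $L^4$ norms are bounded above and below by universal constants. Also
$$
\mathcal E(f)\le Cw^*Sw\le C(\lambda_{r+1}+\lambda_1e^{-cd/r}).
$$
Apply (20). ∎
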